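# Lipschitz stability of ε-approximate solutions to convex stochastic programs with induced constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz estimate of Römisch and Wets for ε-approximate solution sets is extended to convex stochastic programs whose effective domain varies with the probability distribution. Under a Slater-type condition, which is automatic in their setting, the estimate holds with the same constant for a family of distances that includes their uniform one. If the epigraphs of the integrand depend Lipschitz continuously on the random parameter, the relevant distance is a Fortet–Mourier metric in which expectations are replaced by average values-at-risk of all levels. For a normalized class of such integrands on a bounded parameter set, the estimate is attained up to an absolute factor for every pair of distributions and every ε ≤ 1. We apply it to two-stage models with random recourse and compact data, where two interiority conditions replace relatively complete recourse. We also derive deviation bounds for empirical approximations of distributions that satisfy a lower mass bound.

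**Key words.** stochastic programming, quantitative stability, approximate solutions, epi-distance, probability metrics, induced constraints, random recourse

**AMS subject classifications.** 90C15, 90C31, 49J53

## 1. Introduction

Many decision problems under uncertainty lead to the program

$$\min\Big\{F_P(x):=\int_\Xi f_0(\xi,x)\,P(d\xi)\ :\ x\in X\Big\}.\tag{1.1}$$

Here $X\subset\mathbb R^m$ is closed and convex, $\Xi\subset\mathbb R^s$ is closed, and $P$ belongs to the set $\mathcal P(\Xi)$ of Borel probability measures on $\Xi$. The integrand $f_0$ is a convex random lower semicontinuous (lsc) function, that is, a convex normal integrand [16, Chapter 14]. We use the convention $\infty-\infty=\infty$. The value $+\infty$ encodes *induced constraints*, such as the requirement that a feasible recourse action exist. We write

$$v(P):=\inf_X F_P,\qquad S_\varepsilon(P):=\{x\in X:F_P(x)\le v(P)+\varepsilon\},\qquad S(P):=S_0(P).$$

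Since $P$ is usually estimated or discretized, one needs to know how these objects react when it is replaced by another measure $Q$. The main theorem of Römisch and Wets [18, Theorem 2.2] gives, for suitable $\rho$ and $\varepsilon$,

$$\hat{\mathbb d}_\rho(S_\varepsilon(P),S_\varepsilon(Q))\le\frac{4\rho}{\varepsilon}\,d_{\mathcal F,\rho+\varepsilon}(P,Q),\qquad d_{\mathcal F,\rho}(P,Q):=\sup_{X\cap\rho\mathbb B}|F_P-F_Q|,\tag{1.2}$$

where $\mathbb B$ is the Euclidean unit ball and $\hat{\mathbb d}_\rho$ is the truncated Pompeiu–Hausdorff distance. Both objectives must be finite on $X$, so induced constraints are excluded. Even for bounded integrands, $d_{\mathcal F,\rho}$ can stay large under arbitrarily small shifts of the data (Example 4.3).

It is observed in [18, section 6] that the epi-distance between $F_P$ and $F_Q$ could be used instead, as in [2] and [16, Theorem 7.69]. The obstacle identified there is the lack of epigraphical counterparts of the Fortet–Mourier metrics and of uniform large deviation bounds.

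The method of probability metrics is developed in [13] and surveyed in [17]. Later results for full random recourse [8, 9] rest on local Lipschitz continuity of the second-stage value. The problem-dependent transport costs of [12] must dominate $\sup_x(f_0(\xi,x)-f_0(\tilde\xi,x))$. All of these compare two objectives at the same decision. Without relatively complete recourse, feasibility of sampled solutions is studied in [4, 10], and stability is restored by relaxing the problem in [20]. Lipschitz stability of ε-approximate solutions to robust linear programs is proved in [3], and a calculus for epi-distances is given in [19]. To our knowledge, the probability metric that governs (1.1) in the presence of induced constraints has not been identified.

In section 2 we prove the main estimate (Theorem 2.4). It assumes a Slater-type condition and no continuity in $\xi$, and it contains (1.2). In section 3 we consider integrands whose epigraphs are Lipschitz continuous in $\xi$. The estimate then involves the metric

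$$\hat\zeta_1(P,Q)=\sup_{g}\ \sup_{0<\alpha\le1}\big|\mathrm{AVaR}^P_\alpha(g)-\mathrm{AVaR}^Q_\alpha(g)\big|,$$

where $g$ ranges over the bounded 1-Lipschitz functions and AVaR denotes the average value-at-risk. This metric cannot be weakened. If $\operatorname{diam}\Xi\le1$ and $\varepsilon\le1$, the largest distance between $S_\varepsilon(P)$ and $S_\varepsilon(Q)$ over a normalized class of integrands equals

$$\frac{\hat\zeta_1(P,Q)}{\varepsilon+\hat\zeta_1(P,Q)}$$

up to an absolute factor, for all $P$ and $Q$ (Theorem 3.2). The upper estimate also extends to risk averse objectives (Theorem 3.5).

Section 4 treats two-stage models with random recourse and compact data under two interiority conditions. Section 5 gives a deviation bound for $\hat\zeta_1$ under a lower mass bound on $P$.

## 2. Quantitative stability

For nonempty closed sets $A$ and $B$, let

$$\hat{\mathbb d}_\rho(A,B):=\inf\{t\ge0: A\cap\rho\mathbb B\subset B+t\mathbb B,\ B\cap\rho\mathbb B\subset A+t\mathbb B\}.$$

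On subsets of $\rho\mathbb B$ this is the Pompeiu–Hausdorff distance $\mathbb d_\infty$.

Fix $\rho>0$ such that $X_\rho:=X\cap\rho\mathbb B$ is nonempty. Fix also $x_0\in X_\rho$ and $r>0$ such that

$$U:=(x_0+r\mathbb B)\cap\operatorname{aff}X_\rho\subset X_\rho .$$

Put

$$\underline f(\xi):=\inf_{x\in X_\rho}f_0(\xi,x),\qquad \overline f(\xi):=\sup_{x\in U}f_0(\xi,x).$$

Infima of normal integrands are measurable [16, Theorem 14.37]. The function $\overline f$ is measurable because, by convexity and lower semicontinuity, $U$ may be replaced by a countable dense subset.

For $K>0$, let $\mathcal P_K$ consist of all $Q\in\mathcal P(\Xi)$ such that

$$\underline f,\overline f\in L_1(Q),\qquad S(Q)\cap\rho\mathbb B\ne\emptyset,\qquad\int\overline f\,dQ-v(Q)\le K.\tag{2.1}$$

Integrability of $\overline f$ is our Slater-type condition. It concerns only the ball $U$, and $F_Q$ may be infinite elsewhere. By Fatou's lemma, the first condition in (2.1) makes $F_Q$ proper, lsc, and convex on $X_\rho$. It therefore implies the second condition if $X\subset\rho\mathbb B$. In this section we ignore the null set on which $\underline f$ or $\overline f$ is infinite.

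For a bounded measurable $g$ and $\alpha\in(0,1]$, the upper average value-at-risk is [15]

$$\mathrm{AVaR}^P_\alpha(g):=\min_{a\in\mathbb R}\Big\{a+\frac1\alpha\int(g-a)_+\,dP\Big\}.\tag{2.2}$$

The minimum is attained in $[\inf g,\sup g]$, and $\alpha=1$ gives the expectation. For a class $\mathcal G$ of bounded measurable functions, define the semimetric

$$\hat d_{\mathcal G}(P,Q):=\sup_{g\in\mathcal G}\ \sup_{0<\alpha\le1}\big|\mathrm{AVaR}^P_\alpha(g)-\mathrm{AVaR}^Q_\alpha(g)\big|.$$

The next lemma is a form of the classical dual description of the increasing convex order (cf. [11]). We include its short proof.

**LEMMA 2.1.** *For $\tau\ge0$, one has $\hat d_{\mathcal G}(P,Q)\le\tau$ if and only if*

$$\int(g-a-\tau)_+\,dQ\le\int(g-a)_+\,dP\qquad\text{for all }g\in\mathcal G,\ a\in\mathbb R,\tag{2.3}$$

*and the same holds with $P$ and $Q$ interchanged.*

*Proof.* Sufficiency is immediate from (2.2). For necessity, put $A:=\{g>a+\tau\}$ and $\alpha:=Q(A)$. We may assume $\alpha>0$. Since $g\le b+(g-b)_+$ for every $b$, we have $\int_Ag\,dQ\le\alpha\,\mathrm{AVaR}^Q_\alpha(g)$. Hence

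$$\int(g-a-\tau)_+dQ\le\alpha\big(\mathrm{AVaR}^Q_\alpha(g)-a-\tau\big)\le\alpha\big(\mathrm{AVaR}^P_\alpha(g)-a\big)\le\int(g-a)_+dP.\qquad\square$$

We generate test functions from the Pasch–Hausdorff envelopes

$$f^\mu(\xi,x):=\min_{y\in X_\rho}\{f_0(\xi,y)+\mu\|x-y\|\},\qquad x\in X_\rho,\ \mu\ge0 .$$

They are nondecreasing in $\mu$ and satisfy $\underline f\le f^\mu\le\min\{f_0,\underline f+2\rho\mu\}$. For $0<\lambda<\infty$, put $\lambda_k:=2^k\lambda$ and

$$g_k(\xi,x):=\frac{f^{\lambda_{k+1}}(\xi,x)-f^{\lambda_k}(\xi,x)}{\lambda_k}\in[0,2\rho],\qquad k=0,1,\dots$$

With $\mathcal G^\lambda:=\{g_k(\cdot,x):k\ge0,\ x\in X_\rho\}$, define

$$\eta_\lambda(P,Q):=\sup_{x\in X_\rho}\Big|\int f^\lambda(\cdot,x)\,d(P-Q)\Big|,\qquad \tau_\lambda:=\hat d_{\mathcal G^\lambda},\qquad \Delta_\lambda:=\eta_\lambda+\frac{2K}{r}\,\tau_\lambda .\tag{2.4}$$

These are finite semimetrics on $\mathcal P_K$, whatever the effective domains of the objectives.

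We also admit $\lambda=\infty$. In that case $\tau_\infty:=0$, and $\Delta_\infty=\eta_\infty$ is the infimum of all real $\eta\ge0$ with $F_P\le F_Q+\eta$ and $F_Q\le F_P+\eta$ on $X_\rho$. For finite objectives, $\Delta_\infty=d_{\mathcal F,\rho}$.

Comparing functions through their envelopes is standard in the theory of epi-distances [1, 16]. The dyadic decomposition is modeled on Lipschitz truncation of Sobolev functions (cf. [7]). Its use here is that lowering every layer $g_k$ by $\tau$, as Lemma 2.1 requires, gains no more than moving the decision by $2\tau$. To state this, let

$$\varphi_\tau(\xi,x):=\min\{f_0(\xi,y):y\in X_\rho,\ \|y-x\|\le2\tau\}.$$

**LEMMA 2.2.** *Let $x\in X_\rho$, $\tau\ge0$, and $0<\lambda<\infty$. Put $\theta:=2\tau/(r+2\tau)$ and $x_\theta:=(1-\theta)x+\theta x_0$. If $\underline f(\xi)$ and $\overline f(\xi)$ are finite, then*

$$\varphi_\tau(\xi,x)\le\sup_{N\ge0}\{f^{\lambda_N}(\xi,x)-\tau(\lambda_N-\lambda)\},\tag{2.5}$$

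$$f_0(\xi,x_\theta)\le(1-\theta)\varphi_\tau(\xi,x)+\theta\overline f(\xi).\tag{2.6}$$

*Proof.* The function $p(t):=\inf\{f_0(\xi,y):y\in X_\rho,\ \|y-x\|\le t\}$ is proper, convex, and nonincreasing on $\mathbb R$. It is lsc because $X_\rho$ is compact. Thus $p$ is the supremum of its affine minorants, all of which have nonpositive slope. Since $\inf_t\{p(t)+\mu t\}=f^\mu(\xi,x)$ for $\mu\ge0$, we obtain

$$\varphi_\tau(\xi,x)=p(2\tau)=\sup_{\mu\ge0}\{f^\mu(\xi,x)-2\tau\mu\}.$$

For $\mu\le\lambda$, the expression in braces is at most $f^\lambda(\xi,x)$. For $\lambda_{N-1}\le\mu\le\lambda_N$, it is at most $f^{\lambda_N}(\xi,x)-\tau\lambda_N$. This proves (2.5).

For (2.6), we may assume that $\tau>0$ and that $\varphi_\tau(\xi,x)$ is finite and attained at $y$. The point $z:=x_0+\frac r{2\tau}(x-y)$ lies in $U$, and $x_\theta=(1-\theta)y+\theta z$. Convexity gives the claim. $\square$

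**PROPOSITION 2.3.** *Let $P,Q\in\mathcal P_K$ and $\lambda\in(0,\infty]$, and suppose $\Delta_\lambda(P,Q)<\infty$. Put $\eta:=\eta_\lambda(P,Q)$ and $\tau:=\tau_\lambda(P,Q)$, and define $\theta$ and $x_\theta$ as above. Then*

$$F_Q(x_\theta)\le(1-\theta)\big(F_P(x)+\eta\big)+\theta\int\overline f\,dQ\qquad\text{for all }x\in X_\rho.\tag{2.7}$$

*Proof.* For $\lambda=\infty$ we have $\theta=0$, and (2.7) follows from the definition of $\eta_\infty$. Let $\lambda<\infty$, fix $x$, and suppress it in the notation. Set

$$\psi:=f^\lambda+\sum_{k\ge0}\lambda_k(g_k-\tau)_+ .$$

For every $N$,

$$\psi\ge f^\lambda+\sum_{k<N}\lambda_k(g_k-\tau)=f^{\lambda_N}-\tau(\lambda_N-\lambda).$$

Hence $\psi\ge\varphi_\tau$ by (2.5). On the other hand, (2.3) with $a=0$ and monotone convergence give

$$\int\psi\,dQ\le\eta+\int f^\lambda dP+\sum_{k\ge0}\lambda_k\int g_k\,dP=\eta+\lim_{N\to\infty}\int f^{\lambda_N}dP\le\eta+F_P(x).$$

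It remains to integrate (2.6) with respect to $Q$. $\square$

We now come to the main result. The last step of its proof is the convexity argument of Attouch and Wets [2], which also underlies (1.2).

**THEOREM 2.4.** *Let $P,Q\in\mathcal P_K$, and put $\Delta:=\inf_{0<\lambda\le\infty}\Delta_\lambda(P,Q)$. Then*

$$|v(P)-v(Q)|\le\Delta,\qquad \hat{\mathbb d}_\rho(S_\varepsilon(P),S_\varepsilon(Q))\le\frac{4\rho\,\Delta}{\varepsilon+2\Delta}\le\frac{4\rho}{\varepsilon}\,\Delta\tag{2.8}$$

*for every $\varepsilon\in(0,2K]$.*

*Proof.* It suffices to prove (2.8) with $\Delta=\eta+2K\tau/r$, where $\eta$ and $\tau$ are as in Proposition 2.3. Subtract $v(Q)$ from (2.7), and use (2.1) and $\theta/(1-\theta)=2\tau/r$. This gives

$$0\le F_Q(x_\theta)-v(Q)\le(1-\theta)\big(F_P(x)-v(Q)+\Delta\big),\qquad x\in X_\rho.\tag{2.9}$$

Choosing $x\in S(P)\cap\rho\mathbb B$ yields $v(Q)\le v(P)+\Delta$. The first estimate follows by symmetry.

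Now let $x\in S_\varepsilon(P)\cap\rho\mathbb B$. By (2.9) and the first estimate,

$$F_Q(x_\theta)-v(Q)\le(1-\theta)(\varepsilon+2\Delta).$$

Put $w:=\varepsilon/(\varepsilon+2\Delta)$. Since $\varepsilon\le2K$, we have $2\Delta/\varepsilon\ge2\tau/r$, and so $w\le1-\theta$. Choose $x_Q\in S(Q)\cap\rho\mathbb B$. By convexity,

$$x':=\frac w{1-\theta}\,x_\theta+\Big(1-\frac w{1-\theta}\Big)x_Q\in S_\varepsilon(Q).$$

The point $x'$ is a convex combination of $x,x_0,x_Q\in\rho\mathbb B$ in which $x$ has weight $w$. Hence $\|x-x'\|\le2\rho(1-w)=4\rho\Delta/(\varepsilon+2\Delta)$. The other inclusion follows by symmetry. $\square$

Theorem 2.4 contains (1.2). Indeed, under the hypotheses of [18], the functions $\underline f$ and $f_0(\cdot,x)$, $x\in X_\rho$, are integrable, and $\rho\mathbb B$ meets both solution sets. Choose $U$ inside a simplex with vertices in $X_\rho$. Then $\overline f$ is dominated by the maximum of $f_0$ over these vertices, so (2.1) holds for all large $K$. Finally, $\Delta\le\Delta_\infty=d_{\mathcal F,\rho}$ for every $K$.

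The Slater-type condition cannot simply be dropped. Let $X=\Xi=[0,1]$, and let $f_0(\xi,\cdot)$ be the indicator function of $\{\xi\}$. Then (1.1) is feasible for Dirac measures and for no others.

## 3. Epigraphical counterparts of Fortet–Mourier metrics

Let $\gamma:\Xi\times\Xi\to\mathbb R_+$ be continuous, symmetric, and zero on the diagonal. Let $\mathcal G_\gamma$ be the class of bounded functions $g$ with $|g(\xi)-g(\tilde\xi)|\le\gamma(\xi,\tilde\xi)$, and define

$$\zeta_\gamma(P,Q):=\sup_{g\in\mathcal G_\gamma}\Big|\int g\,d(P-Q)\Big|,\qquad\hat\zeta_\gamma:=\hat d_{\mathcal G_\gamma}\ge\zeta_\gamma .$$

The choice $\gamma(\xi,\tilde\xi)=\max\{1,\|\xi\|,\|\tilde\xi\|\}^{p-1}\|\xi-\tilde\xi\|$ makes $\zeta_\gamma$ the Fortet–Mourier metric of order $p$. For $p=1$ we write $\zeta_1$ and $\hat\zeta_1$. We impose the following condition, with constants $L,\lambda\in(0,\infty)$.

**(E)** *Lipschitz continuity of the epigraphs.* Each $f_0(\xi,\cdot)$ is proper on $X_\rho$. For all $\xi,\tilde\xi\in\Xi$ and $y\in X_\rho$ with $f_0(\xi,y)<\infty$, there is $\tilde y\in X_\rho$ such that

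$$\|y-\tilde y\|+\lambda^{-1}\big(f_0(\tilde\xi,\tilde y)-f_0(\xi,y)\big)_+\le L\gamma(\xi,\tilde\xi).$$

The classical Lipschitz condition on $f_0(\cdot,y)$ is the case $\tilde y=y$. Under (E), this function may be discontinuous or take the value $+\infty$.

**THEOREM 3.1.** *Assume* (E), *and let $P,Q\in\mathcal P_K$ with $\hat\zeta_\gamma(P,Q)<\infty$. Then* (2.8) *holds for all $\varepsilon\in(0,2K]$ with*

$$\Delta:=L\Big(\lambda\,\zeta_\gamma(P,Q)+\frac{6K}r\,\hat\zeta_\gamma(P,Q)\Big)\le L\Big(\lambda+\frac{6K}{r}\Big)\hat\zeta_\gamma(P,Q).$$

*Proof.* Let $\mu\ge\lambda$, let $y$ attain the minimum defining $f^\mu(\xi,x)$, and take $\tilde y$ from (E). Then

$$f^\mu(\tilde\xi,x)\le f_0(\tilde\xi,\tilde y)+\mu\|x-y\|+\mu\|y-\tilde y\|\le f^\mu(\xi,x)+\mu L\gamma(\xi,\tilde\xi).\tag{3.1}$$

Thus $g_k(\cdot,x)/(3L)\in\mathcal G_\gamma$, which gives $\tau_\lambda\le3L\hat\zeta_\gamma$. The truncations of the integrable function $f^\lambda(\cdot,x)/(\lambda L)$ also belong to $\mathcal G_\gamma$, so $\eta_\lambda\le\lambda L\zeta_\gamma$. Since the bounds in (2.8) increase with $\Delta$, Theorem 2.4 applies. $\square$

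To state a converse, we normalize the constants. Let $\operatorname{diam}\Xi\le1$ and

$$X=[-1,3]\times[0,1],\qquad \rho=4,\qquad x_0=(\tfrac52,\tfrac12),\qquad r=\tfrac12 .$$

Let $\mathcal C$ be the class of convex random lsc functions that satisfy $\underline f\ge-1$, $\overline f\le3$, and (E) with $\gamma(\xi,\tilde\xi)=\|\xi-\tilde\xi\|$, $\lambda=1$, and $L=2$.

**THEOREM 3.2.** *In this setting, for all $P,Q\in\mathcal P(\Xi)$ and $\varepsilon\in(0,1]$,*

$$\frac{\hat\zeta_1(P,Q)}{\varepsilon+\hat\zeta_1(P,Q)}\ \le\ \sup_{f_0\in\mathcal C}\mathbb d_\infty(S_\varepsilon(P),S_\varepsilon(Q))\ \le\ 1568\,\frac{\hat\zeta_1(P,Q)}{\varepsilon+\hat\zeta_1(P,Q)} .$$

*Proof.* The upper bound follows from Theorem 3.1 with $K=4$, which gives $\Delta\le98\,\hat\zeta_1(P,Q)$.

For the lower bound, take a 1-Lipschitz $g$ and $\alpha\in(0,1]$. After interchanging $P$ and $Q$ if necessary and adding a constant to $g$, we have

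$$\mathrm{AVaR}^P_\alpha(g)=\varepsilon,\qquad\mathrm{AVaR}^Q_\alpha(g)=\varepsilon+t$$

for some $t\ge0$. Since the oscillation of $g$ is at most 1, it follows that $-1\le g\le2$. Define

$$f_0(\xi,x):=x_1+\alpha^{-1}\big(x_2\,g(\xi)-x_1\big)_+ .$$

Then $f_0\ge-1$ on $X$, and $f_0=x_1\le3$ on $U$. Given $y\in X$, put $\tilde y:=(\min\{3,y_1+\|\xi-\tilde\xi\|\},y_2)$. The positive part in $f_0$ does not increase when $(\xi,y)$ is replaced by $(\tilde\xi,\tilde y)$. Hence (E) holds with $\lambda=1$ and $L=2$, for every $\alpha$. So $f_0\in\mathcal C$.

By (2.2), minimizing $F_P$ and $F_Q$ over $x_1\in[-1,3]$ gives $\varepsilon x_2$ and $(\varepsilon+t)x_2$, respectively. Therefore $v(P)=v(Q)=0$, and $S_\varepsilon(P)$ contains a point with $x_2=1$. Every point of $S_\varepsilon(Q)$ has $x_2\le\varepsilon/(\varepsilon+t)$. The distance between the two sets is thus at least $t/(\varepsilon+t)$. Now take the supremum over $g$ and $\alpha$. $\square$

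Consequently, any probability metric that yields a Lipschitz estimate uniformly over $\mathcal C$, even for a single $\varepsilon\le1$, dominates a multiple of $\hat\zeta_1$.

Next we compare $\hat\zeta_1$ with familiar distances. Let $\ell_\infty(P,Q)$ be the infimum of $\operatorname{ess\,sup}\|\xi-\tilde\xi\|$ over all couplings of $P$ and $Q$. Put

$$\omega_P(t):=\inf_{\xi\in\operatorname{supp}P}P(\xi+t\mathbb B).$$

If the support is compact, a finite covering by balls of radius $t/2$ shows that $\omega_P(t)>0$ for $t>0$.

**PROPOSITION 3.3.** *Let $\Xi$ be compact and $h:=\mathbb d_\infty(\operatorname{supp}P,\operatorname{supp}Q)$. For every $t>0$,*

$$\max\{\zeta_1(P,Q),h\}\le\hat\zeta_1(P,Q)\le\min\Big\{\ell_\infty(P,Q),\ h+t+\frac{\zeta_1(P,Q)}{\omega_P(t)}\Big\}.$$

*Hence $\hat\zeta_1$ metrizes weak convergence together with Pompeiu–Hausdorff convergence of the supports.*

*Proof.* Apply Lemma 2.1 with $a=0$ and with $g$ the distance to either support. This gives $h\le\hat\zeta_1$. A coupling with $\|\xi-\tilde\xi\|\le\tau$ almost surely implies (2.3), so $\hat\zeta_1\le\ell_\infty$.

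Let $g$ be 1-Lipschitz and $\omega:=\omega_P(t)$. By (2.2), the two average values-at-risk differ by at most $\zeta_1/\alpha$. This settles the levels $\alpha\ge\omega$.

Let $G$ be the maximum of $g$ on $\operatorname{supp}P$. Since $P(g\ge G-t)\ge\omega$, we have $\mathrm{AVaR}^P_\omega(g)\ge G-t$. For $\alpha<\omega$, monotonicity in $\alpha$ then places both average values-at-risk in the interval $[G-t-\zeta_1/\omega,\ G+h]$. This proves the last bound. The final assertion follows because $\zeta_1$ metrizes weak convergence on compact sets. $\square$

*Example 3.4.* Let $\Xi=\{0,1\}$, and let $P$ and $Q$ give the point 1 the masses $p$ and $q$, where $0<p<q<1$. Testing with $\xi$ and $1-\xi$ gives

$$\hat\zeta_1(P,Q)=\frac{q-p}{\min\{q,1-p\}} .$$

As $q\downarrow p$, this tends to 0, while $\ell_\infty=1$. For $q=2p\downarrow0$, it eventually equals $1/2$, although the supports agree and all Wasserstein distances of finite order tend to 0.

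With $\ell_\infty$ in place of $\hat\zeta_1$, a Lipschitz estimate would follow from (E) and (2.6) alone. The example shows that such an estimate misses even a small reweighting of scenarios.

Finally, we consider risk averse models. Let $\mathcal R$ assign a value in $(-\infty,\infty]$ to every $(-\infty,\infty]$-valued random variable with integrable negative part. Assume that

- $\mathcal R$ is convex and $\mathcal R(Z+a)=\mathcal R(Z)+a$ for $a\in\mathbb R$;
- $\mathcal R(Z)\le\mathcal R(Z')$ whenever $\mathbb E(Z-a)_+\le\mathbb E(Z'-a)_+$ for all $a\in\mathbb R$, where $Z$ and $Z'$ may live on different probability spaces.

Examples are $\mathrm{AVaR}_\alpha$, the entropic risk functionals, and the essential supremum. We write $\mathcal R^P$ when the underlying measure is $P$.

**THEOREM 3.5.** *Assume* (E) *and $X\subset\rho\mathbb B$. Define $v$ and $S_\varepsilon$ from the objective $F_P(x):=\mathcal R^P(f_0(\cdot,x))$. For $R\in\{P,Q\}$, suppose that $\underline f,\overline f\in L_1(R)$, that $v(R)$ is finite and attained, and that $\mathcal R^R(\overline f)-v(R)\le K$. If $\hat\zeta_\gamma(P,Q)<\infty$, then* (2.8) *holds for all $\varepsilon\in(0,2K]$ with $\Delta:=L(\lambda+6K/r)\,\hat\zeta_\gamma(P,Q)$.*

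*Proof.* Put $\eta:=\lambda L\hat\zeta_\gamma(P,Q)$ and $\tau:=3L\hat\zeta_\gamma(P,Q)$. Fix $x\in X$ and $a\in\mathbb R$, and let

$$w_k:=(f^{\lambda_k}(\cdot,x)-a)_+,\qquad\psi:=(w_0-\eta)_++\sum_{k\ge0}(w_{k+1}-w_k-\lambda_k\tau)_+ .$$

By (3.1), the class $\mathcal G_\gamma$ contains the nonnegative functions $(w_{k+1}-w_k)/(3L\lambda_k)$ and the truncations of $w_0/(\lambda L)$. Lemma 2.1 and monotone convergence give

$$\int\psi\,dQ\le\lim_{N\to\infty}\int w_N\,dP\le\int(f_0(\cdot,x)-a)_+\,dP .$$

Moreover, $\psi\ge0$ and $\psi\ge w_N-\eta-\tau(\lambda_N-\lambda)$ for all $N$. Hence $\psi\ge(\varphi_\tau(\cdot,x)-\eta-a)_+$ by (2.5). Since $a$ was arbitrary,

$$\mathcal R^Q(\varphi_\tau(\cdot,x))\le F_P(x)+\eta .$$

Now (2.6), together with monotonicity and convexity of $\mathcal R$, yields (2.7) with $\mathcal R^Q(\overline f)$ in place of the integral. The same holds with $P$ and $Q$ interchanged. Both objectives are convex, so the proof of Theorem 2.4 applies unchanged. $\square$

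## 4. Stability of two-stage recourse models

Consider (1.1) with

$$f_0(\xi,x):=cx+\inf\{q(\xi)y:\ y\in Y,\ T(\xi)x+W(\xi)y=h(\xi)\},\tag{4.1}$$

where $\inf\emptyset=+\infty$. In this section $\Xi$ is compact, and $X\subset\rho\mathbb B$ and $Y\subset\mathbb R^{\overline m}$ are compact and convex. The data $q,T,W,h$ are Lipschitz continuous on $\Xi$. The recourse matrix is thus random, and $Y$ need not be polyhedral. We impose two conditions.

**(B1)** The second stage is feasible for all $(\xi,x)\in\Xi\times U$.

**(B2)** $h(\xi)\in\operatorname{int}\big(T(\xi)X+W(\xi)Y\big)$ for all $\xi\in\Xi$.

Relatively complete recourse would require (B1) on all of $X$. Condition (B2) is Robinson's regularity condition [14] in the pair $(x,y)$, and the next proof is his convexity argument. For fixed $x$, the second stage need not be regular. In contrast to [18, Proposition 3.3], we do not assume that the dual feasible sets are bounded or Lipschitz continuous.

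**PROPOSITION 4.1.** *Under* (B2), *the function* (4.1) *is a convex random lsc function satisfying* (E) *with $\gamma(\xi,\tilde\xi)=\|\xi-\tilde\xi\|$, $\lambda=1$, and some $L>0$.*

*Proof.* The function is convex in $x$, and it is jointly lsc because $Y$ is compact. By (B2), each $f_0(\xi,\cdot)$ is proper on $X$.

The support function of $T(\xi)X+W(\xi)Y-h(\xi)$ is jointly continuous in $\xi$ and the direction, and it is positive on unit vectors. By compactness, all these sets contain $\sigma\mathbb B$ for some $\sigma>0$.

Let $x\in X$, let $y$ be optimal for $(\xi,x)$, and put $e:=T(\tilde\xi)x+W(\tilde\xi)y-h(\tilde\xi)$. Then $\|e\|\le L_1\|\xi-\tilde\xi\|$, where $L_1$ depends only on the data. If $e=0$, put $(\tilde x,\tilde y):=(x,y)$. Otherwise choose $(x',y')\in X\times Y$ with

$$T(\tilde\xi)x'+W(\tilde\xi)y'-h(\tilde\xi)=-\sigma e/\|e\|,$$

and put

$$(\tilde x,\tilde y):=\frac{\sigma\,(x,y)+\|e\|\,(x',y')}{\sigma+\|e\|}.$$

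This pair is feasible for $\tilde\xi$. Its distance from $(x,y)$ is at most $\sigma^{-1}L_1\operatorname{diam}(X\times Y)\|\xi-\tilde\xi\|$. Since $cx+q(\xi)y$ is Lipschitz continuous on $\Xi\times X\times Y$, condition (E) follows. $\square$

**COROLLARY 4.2.** *Under the assumptions of this section, including* (B1) *and* (B2), *there is $\hat L>0$ such that*

$$|v(P)-v(Q)|\le\hat L\,\hat\zeta_1(P,Q),\qquad\mathbb d_\infty(S_\varepsilon(P),S_\varepsilon(Q))\le\frac{4\rho\hat L}{\varepsilon}\,\hat\zeta_1(P,Q)$$

*for all $P,Q\in\mathcal P(\Xi)$ and $\varepsilon\in(0,1]$.*

*Proof.* The finite values of $|f_0|$ on $\Xi\times X$ are bounded by some $B\ge1$. By (B1), every measure belongs to $\mathcal P_{2B}$. Apply Proposition 4.1 and Theorem 3.1. $\square$

Both of the following models satisfy (B1) and (B2).

*Example 4.3.* Let $\Xi=X=U=[0,1]$, $Y=[0,1]^2$, $c=0$, and $q=(1,0)$, with the constraint $x+\xi y_1-y_2=\xi$. On $X$ we have $f_0(0,x)=0$ and $f_0(\xi,x)=(1-x/\xi)_+$ for $\xi>0$. For the Dirac measures at $0$ and $t\in(0,1]$,

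$$d_{\mathcal F,\rho}(\delta_0,\delta_t)=1,\qquad\hat\zeta_1(\delta_0,\delta_t)=t .$$

Thus (1.2) does not even give continuity, although recourse is relatively complete. Corollary 4.2 gives a bound of order $t/\varepsilon$.

*Example 4.4.* Let $\Xi=[0,1]$, $X=Y=[0,2]$, $U=[1,2]$, $c=1$, and $q=0$, with the constraint $x-y=\xi$. Put $b:=\max\operatorname{supp}P$. The feasible set is $[b,2]$, and $S_\varepsilon(P)=[b,b+\varepsilon]$ for $\varepsilon\le1$. Any change in $b$ makes the uniform distance between the objectives infinite.

## 5. Empirical approximations

Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Example 4.4 shows that no rate of convergence can hold unless the mass near points of the support is controlled. We assume that, for some $D,\kappa>0$,

$$P(\xi+t\mathbb B)\ge(t/D)^\kappa\qquad\text{for all }\xi\in\operatorname{supp}P,\ 0<t\le D.\tag{5.1}$$

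In particular, the support has diameter at most $D$.

Rates for $\ell_\infty(P_n,P)$ are known for densities bounded above and below on connected Lipschitz domains [6]. Condition (5.1) requires neither a density nor connectedness, and under it $\ell_\infty(P_n,P)$ need not tend to 0. Our proof uses nested partitions in the manner of [5]. Such partitions are a standard tool for empirical transport distances [6, 21].

**THEOREM 5.1.** *Assume* (5.1). *There is a constant $C$, depending only on $\kappa$, such that for all $n\ge1$ and $u\ge1$, on an event of probability at least $1-e^{-u}$,*

$$\hat\zeta_1(P_n,P)\le CD\cdot\begin{cases}(u/n)^{1/2},&\kappa<2,\\[2pt] (1+\log n)\big((u+\log n)/n\big)^{1/2},&\kappa=2,\\[2pt] \big((u+\log n)/n\big)^{1/\kappa},&\kappa>2.\end{cases}\tag{5.2}$$

*Proof.* We work on $\operatorname{supp}P$, which contains all samples almost surely. The value of $C$ may change from line to line. Put

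$$t_j:=4^{-j}D,\qquad p_j:=(4^{-j}/6)^\kappa,\qquad\beta_j:=\Big(\frac{3\,(u+\log(2^{j+1}/p_j))}{np_j}\Big)^{1/2}.$$

The sequence $\beta_j$ increases to infinity. Let $J$ be the largest $j\ge1$ with $\beta_j\le1/2$, or $J:=0$ if there is none.

We first construct the partitions. For $0\le j\le J$, choose a maximal subset $N_j$ of the support with mutual distances greater than $t_j$. Let $\pi_J(\xi)$ be the point of $N_J$ nearest to $\xi$. For $j<J$, let $\pi_j(\xi)$ be the point of $N_j$ nearest to $\pi_{j+1}(\xi)$. Ties are broken by a fixed order. Call the fibers of $\pi_j$ the cells of level $j$.

These partitions are nested, and level 0 has a single cell. Since $\|\xi-\pi_j(\xi)\|\le4t_j/3$, cells of level $j$ have diameter at most $3t_j$. Suppose $z\in N_j$ and $\|\xi-z\|\le t_j/6$. If $j<J$, then $\|\pi_{j+1}(\xi)-z\|\le t_j/2$, so $\pi_j(\xi)=z$. For $j=J$ the same conclusion is immediate. By (5.1), every cell of level $j$ therefore has mass at least $p_j$, and there are at most $1/p_j$ such cells.

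Chernoff's inequality states that

$$\mathbb P\big(|P_n(A)-P(A)|>\beta P(A)\big)\le2e^{-n\beta^2P(A)/3},\qquad0<\beta\le1 .$$

By a union bound, outside an event of probability at most $\sum_{j\ge1}2^{-j}e^{-u}=e^{-u}$, we have $|P_n(A)-P(A)|\le\beta_jP(A)$ for all cells $A$ of level $j=1,\dots,J$. Since $\beta_j\le1/2$, this implies

$$|R'(A)-R(A)|\le2\beta_jR(A)\tag{5.3}$$

for both orderings $(R,R')$ of the pair $P,P_n$.

Put $b:=6\sum_{j=1}^J\beta_jt_{j-1}$. Let $g$ be 1-Lipschitz, $a\in\mathbb R$, and $\phi:=(g-a-b)_+$. Let $\phi_j(\xi)$ be the infimum of $\phi$ over the cell of level $j$ containing $\xi$. The difference $\phi_j-\phi_{j-1}$ is constant on cells of level $j$, takes values in $[0,3t_{j-1}]$, and vanishes wherever $\phi$ does. As $\phi_0$ is constant, (5.3) gives

$$\int\phi_J\,dR'\le\int\phi_J\,dR+b\,R(\phi>0)\le\int(g-a)_+\,dR .$$

Moreover, $\phi_J\ge(g-a-b-3t_J)_+$. Lemma 2.1 and $\beta_{J+1}>1/2$ now yield

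$$\hat\zeta_1(P_n,P)\le b+3t_J\le6\sum_{j=1}^{J+1}\beta_jt_{j-1}.\tag{5.4}$$

It remains to evaluate this bound. For $j\ge1$,

$$\beta_jt_{j-1}\le CD\,2^{(\kappa-2)j}\big((u+j)/n\big)^{1/2}.$$

Also $J\le C\log n$, because $np_J\ge1$ if $J\ge1$. Summation proves (5.2) for $\kappa\le2$.

For $\kappa>2$, consecutive terms $\beta_jt_{j-1}$ grow by a factor of at least $2^{\kappa-2}$, so $b\le Ct_J$. From $\beta_{J+1}>1/2$ we obtain $p_{J+1}\le C(u+\log n)/n$. Since $t_J=24D\,p_{J+1}^{1/\kappa}$, the first inequality in (5.4) completes the proof. $\square$

The event in Theorem 5.1 does not depend on the integrand. On it, Corollary 4.2 bounds $\mathbb d_\infty(S_\varepsilon(P_n),S_\varepsilon(P))$ by $4\rho\hat L/\varepsilon$ times the right-hand side of (5.2). This holds simultaneously for all $\varepsilon\in(0,1]$ and all models covered by that corollary, each with its own constants.

For $\kappa>2$, the exponent $1/\kappa$ is optimal even for a single linear model. In Example 4.4, let $P([1-t,1])=t^\kappa$ for $0\le t\le1$. Then (5.1) holds with $D=1$. For $\varepsilon\le1$ and $n\ge2$, the distance between the two approximate solution sets is at least $n^{-1/\kappa}$ with probability $(1-1/n)^n\ge1/4$.

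## 6. Conclusions

Lipschitz stability of ε-approximate solutions does not require the objectives to be uniformly close or to share an effective domain. Under the Slater-type condition in (2.1), it is enough to compare one Lipschitz envelope of the integrand in expectation and the dyadic increments of the envelopes in average value-at-risk. For integrands with Lipschitz continuous epigraphs this leads to $\hat\zeta_\gamma$, and Theorem 3.2 shows that $\hat\zeta_1$ is, up to constants, the smallest admissible metric for a normalized class on a bounded parameter set. Together with Theorem 5.1, this provides the two epigraphical tools asked for in [18, section 6], under the assumptions stated here.

Theorems 2.4, 3.1, and 3.5 allow an unbounded $\Xi$, but the converse and the applications in sections 4 and 5 are proved only for bounded data. We have not optimized the factor in Theorem 3.2 or the logarithmic terms in (5.2).

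## References

[1] H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems I. The epigraphical distance*, Trans. Amer. Math. Soc., 328 (1991), pp. 695–729.

[2] H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems III. ε-approximate solutions*, Math. Programming, 61 (1993), pp. 197–214.

[3] T. C. Y. Chan and P. A. Mar, *Stability and continuity in robust linear and linear semi-infinite optimization*, arXiv:1509.06640, 2015.

[4] R. Chen and J. Luedtke, *On sample average approximation for two-stage stochastic programs without relatively complete recourse*, Math. Program., 196 (2022), pp. 719–754.

[5] M. Christ, *A T(b) theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math., 60/61 (1990), pp. 601–628.

[6] N. García Trillos and D. Slepčev, *On the rate of convergence of empirical measures in ∞-transportation distance*, Canad. J. Math., 67 (2015), pp. 1358–1383.

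[7] P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal., 5 (1996), pp. 403–415.

[8] Y. Han and Z. Chen, *Quantitative stability of full random two-stage stochastic programs with recourse*, Optim. Lett., 9 (2015), pp. 1075–1090.

[9] J. Jiang and Z. Chen, *Quantitative stability of two-stage stochastic linear programs with full random recourse*, preprint, Optimization Online, 2018.

[10] R. P. Liu, *On feasibility of sample average approximation solutions*, SIAM J. Optim., 30 (2020), pp. 2026–2052.

[11] W. Ogryczak and A. Ruszczyński, *Dual stochastic dominance and related mean-risk models*, SIAM J. Optim., 13 (2002), pp. 60–78.

[12] N. Peyrouset and B. Tran, *Stability of two-stage stochastic programs under problem-dependent costs*, arXiv:2603.08087, 2026.

[13] S. T. Rachev and W. Römisch, *Quantitative stability in stochastic programming: The method of probability metrics*, Math. Oper. Res., 27 (2002), pp. 792–818.

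[14] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.

[15] R. T. Rockafellar and S. Uryasev, *Conditional value-at-risk for general loss distributions*, J. Banking & Finance, 26 (2002), pp. 1443–1471.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] W. Römisch, *Stability of stochastic programming problems*, in Stochastic Programming, Handbooks Oper. Res. Management Sci. 10, Elsevier, Amsterdam, 2003, pp. 483–554.

[18] W. Römisch and R. J.-B. Wets, *Stability of ε-approximate solutions to convex stochastic programs*, SIAM J. Optim., 18 (2007), pp. 961–979.

[19] J. O. Royset, *Stability and error analysis for optimization and generalized equations*, SIAM J. Optim., 30 (2020), pp. 752–780.

[20] L. Tian and J. O. Royset, *Approximating Rockafellians mitigate distributional perturbations: Discontinuous integrands and chance-constrained applications*, arXiv:2507.15801, 2025.

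[21] J. Weed and F. Bach, *Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance*, Bernoulli, 25 (2019), pp. 2620–2648.
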